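\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE\bfseries The Exact Worst Case of Natural Policy Gradient\\ and Doubly Smoothed Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, for every stepsize schedule, the worst-case last-iterate error of doubly smoothed policy iteration (DSPI), the framework of Nanda and Chen that contains natural policy gradient (NPG) and policy dual averaging. After $k$ iterations, DSPI satisfies the error bound of policy iteration run for a random number of steps. The law of this number depends only on the stepsizes and is computed by iterating a concave envelope. The resulting factor cannot be lowered for any schedule, discount factor $\gamma$, or $k$. Dual-averaged policy iteration attains it, and uniformly initialized NPG approaches it as the number of actions grows.

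For a constant averaging stepsize $\beta$, the worst-case rate is $\max\{\gamma,1-\beta\}$, where the previous bound was $1-(1-\gamma)\beta$. In particular, NPG achieves the rate $\gamma$ of policy iteration with stepsizes fixed in advance. The upper bound extends to policy mirror ascent, inexact evaluation, and stochastic shortest path problems.
\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are the standard model behind reinforcement learning, and policy iteration (PI) is a natural benchmark for algorithms that solve them. In a problem with discount factor $\gamma$, each step of PI multiplies the optimality gap by at most $\gamma$ \cite{puterman}. Policy optimization methods move more cautiously. Natural policy gradient (NPG) \cite{kakade}, policy mirror ascent (PMA) \cite{lan,xiao}, and policy dual averaging (PDA) \cite{julan22} soften the greedy step and retain information from earlier policies. How much speed does this caution cost?

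Nanda and Chen \cite{nanda} recently gave an upper bound on the cost. Their \emph{doubly smoothed policy iteration} (DSPI) takes a regularized greedy step against a running average of $Q$-functions, and it includes NPG and PDA. With a constant averaging stepsize $\beta$ and an initial regularization of size $\tau\nu_{\max}$, their main theorem states that
\begin{align}\label{eq:NC}
\|V^*-V^{\pi_k}\|_\infty\le (1-(1-\gamma)\beta)^{k-1}\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right).
\end{align}
In this bound the horizon $1/(1-\gamma)$ and the memory length $1/\beta$ multiply, and every $\beta<1$ gives a rate slower than that of PI. The known distribution-free guarantees with rate $\gamma$ for unregularized MDPs choose stepsizes from the trajectory \cite{khodadadian,johnson}. The known lower bound of order $\gamma^k$ \cite{johnson} does not distinguish between schedules. The true cost of a given schedule has therefore remained unknown. This paper computes it.

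\begin{itemize}
\item \textbf{The Optimal Factor for Every Schedule.} From the stepsizes alone, we construct a probability distribution $(\lambda_{k,l})_{0\le l<k}$. With $\rho_k=\sum_l\lambda_{k,l}\gamma^l$, we prove
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le \rho_k\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right)
\end{align*}
(Theorem~\ref{thm:upper}). No smaller number can replace $\rho_k$, even for NPG started from the uniform policy (Theorem~\ref{thm:lower}).

\item \textbf{Explicit Rates.} The factor is explicit for the usual schedules.
\begin{itemize}
\item For constant $\beta$, it is strictly smaller than the factor in \eqref{eq:NC} for all $k\ge3$, and it decays at rate exactly $\max\{\gamma,1-\beta\}$. In the iteration complexity, the horizon and the memory length therefore add (Corollary~\ref{co:constant}).
\item For NPG with stepsizes proportional to $\gamma^{-2k}$, it is less than $2\gamma^{k-1}$. For a constant NPG stepsize, it equals $(1-\gamma^k)/((1-\gamma)k)$, so the classical $\mathcal O((1-\gamma)^{-2}k^{-1})$ guarantee is tight (Theorem~\ref{thm:NPG}).
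\end{itemize}
\end{itemize}
We also show that the finite-termination bound stated in \cite{nanda} for dual-averaged PI fails on a three-state example, and that periodic restarts restore a bound of that type (Theorem~\ref{thm:termination}).

\subsection{Related Literature}
We concentrate on results with exact policy evaluation. Appendix~\ref{ap:table} gives a tabular comparison.

\textbf{Policy Iteration.} For fixed $\gamma$, PI is strongly polynomial because it permanently discards suboptimal actions \cite{ye,hansen,scherrer}. We reuse that argument for the restarted method. Johnson, Pike-Burke, and Rebeschini \cite{johnson} construct MDPs and initial policies on which PI and PMA, with any stepsizes, retain at least a fraction $\gamma^k/2$ of the initial error. Their instances, like ours, grow with $k$.

\textbf{Natural Policy Gradient.} Agarwal et al.\ \cite{agarwal} prove an $\mathcal O(1/k)$ rate for constant stepsizes. Xiao \cite{xiao} obtains a geometric rate for increasing stepsizes, which depends on a distribution mismatch coefficient. Ju and Lan \cite{julan24} and Nanda and Chen \cite{nanda} obtain distribution-free geometric rates, slower than $\gamma$, without adapting the stepsizes along the trajectory. The averaging effect of KL regularization is studied in \cite{vieillard}. For finite-horizon MDPs, Barua and Khodadadian \cite{barua} prove a lower bound for constant-stepsize NPG that matches the entropy term of the upper bound up to a constant. It tends to zero as the stepsize grows, whereas ours also captures the term that does not.

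\textbf{Regularized MDPs.} The closest precedent for the shape of our constant-$\beta$ rate concerns MDPs with a fixed regularizer. There, Zhan et al.\ \cite{zhan} prove a rate of the form $1-(1-\gamma)\beta$, with $\beta$ determined by the stepsize and the regularization strength. Chen, Li, Sun, and Wei \cite{chenli} recently obtained the form $\max\{\gamma,1-\beta\}$ for a variant with one-step temporal-difference evaluation, when the error is averaged under a stationary distribution of an optimal policy. For general distributions, their bound holds with any $\xi\in(\gamma,1)$ in place of $\gamma$ and a prefactor $\xi/(\xi-\gamma)$. Our results concern the unregularized MDP and give the optimal constant for arbitrary schedules.

\textbf{Proof Techniques.} We combine the monotonic improvement lemma of \cite{nanda}, the be-the-leader inequality of online learning \cite{kalai}, and a statewise comparison with an optimal policy as in \cite{johnson}. For constant stepsizes, similar cumulative inequalities underlie \cite{agarwal,xiao,julan24}. The duality between concave envelopes and block averaging is the classical ironing device \cite{myerson}. The plan of isolating inequalities and then realizing their solutions by problem instances comes from performance estimation \cite{drori,taylor}. Bravo and Cominetti \cite{bravo} obtained comparable schedule-by-schedule sharp bounds for averaged nonexpansive iterations. To our knowledge, the envelope recursion and the MDPs that realize it are new.

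\section{Background}
Let $(\mathcal S,\mathcal A,p,\mathcal R,\gamma)$ be a finite MDP with $n$ states, $m\ge2$ actions, rewards in $[0,1]$, and $\gamma\in(0,1)$. We write $V^\pi$ and $Q^\pi$ for the value function and the $Q$-function of a policy $\pi$, and $P^\pi$ for its state transition matrix. Both $\pi(s)\in\Delta(\mathcal A)$ and $Q^\pi(s)$ are vectors in $\mathbb R^m$. Fix an optimal policy $\pi^*$, and put $V^*=V^{\pi^*}$, $Q^*=Q^{\pi^*}$, and $P_*=P^{\pi^*}$. For a sequence of policies, the errors are
\begin{align*}
e_k=V^*-V^{\pi_k}\ge0.
\end{align*}
Vectors are compared entrywise, $\mathbf 1$ is the all-ones vector, and sums over $i<j$ start at $i=0$.

\subsection{Bellman Operators and Policy Iteration}
The operator $[\mathcal T^\pi V](s)=\sum_a\pi(a|s)\mathcal R(s,a)+\gamma[P^\pi V](s)$ is monotone, and its iterates converge to $V^\pi$. It satisfies $[\mathcal T^{\pi'}V^\pi](s)=\pi'(s)^\top Q^\pi(s)$. In particular,
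\begin{align}\label{eq:star}
\pi^*(s)^\top Q^{\pi_k}(s)=V^*(s)-\gamma[P_*e_k](s).
\end{align}
For PI, this identity leads to the classical estimate $e_k\le(\gamma P_*)^ke_0$.

\subsection{Doubly Smoothed Policy Iteration and Natural Policy Gradient}
Let $\nu:\Delta(\mathcal A)\to[0,\infty)$ be bounded and concave, with maximum $\nu_{\max}$, and let $\tau\ge0$. Algorithm~\ref{alg:DSPI} is DSPI in the statewise form given in \cite{nanda}. We assume that the maxima in it are attained. Ties may be broken arbitrarily.

\begin{algorithm}[ht]\caption{Doubly Smoothed Policy Iteration \cite{nanda}}\label{alg:DSPI}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bar Q_0=0$ and a policy with $\pi_0(s)\in\argmax_\mu\nu(\mu)$ at every state.
\FOR{$k=0,1,2,\dots$}
\STATE $\bar Q_{k+1}=(1-\beta_k)\bar Q_k+\beta_kQ^{\pi_k}$
\STATE $\pi_{k+1}(s)\in\argmax_{\mu\in\Delta(\mathcal A)}\{\mu^\top\bar Q_{k+1}(s)+\tau\prod_{j=1}^k(1-\beta_j)\,\nu(\mu)\}$ at every state
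\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{schedule} is a sequence with $\beta_0=1$ and $\beta_k\in(0,1)$ for $k\ge1$. A later step with $\beta_j=1$ would simply restart the algorithm from $\pi_j$ with $\nu\equiv0$, and our bounds would apply to each segment. Define
\begin{align*}
W_0=0,\qquad W_{k+1}=\prod_{j=1}^k(1-\beta_j)^{-1},\qquad w_k=W_{k+1}-W_k=\beta_kW_{k+1}.
\end{align*}
Schedules correspond bijectively to positive sequences $(w_k)$ with $w_0=1$. Line~3 gives $W_j\bar Q_j=\sum_{i<j}w_iQ^{\pi_i}$, so the algorithm can be written as
\begin{align}\label{eq:leader}
\pi_j(s)\in\argmax_{\mu\in\Delta(\mathcal A)}\Big\{\sum_{i<j}w_i\,\mu^\top Q^{\pi_i}(s)+\tau\nu(\mu)\Big\},\qquad\forall\,j\ge0.
\end{align}
NPG starts from the uniform policy and sets $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\alpha_kQ^{\pi_k}(s,a))$, where $\alpha_k>0$. This is \eqref{eq:leader} with $w_k=\alpha_k/\alpha_0$, $\tau=1/\alpha_0$, and $\nu$ equal to the Shannon entropy $h$. Other regularizers give PDA, and $\nu\equiv0$ gives \emph{dual-averaged PI}.

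\section{The Depth Distribution of a Schedule}\label{sec:depth}
We now define the quantity that governs the worst case. For a function $f$ on $\{0,1,2,\dots\}$, define its slopes by
\begin{align*}
\partial f(t)=\frac{f(t)-f(t-1)}{w_{t-1}},\qquad t\ge1.
\end{align*}
We call $f$ \emph{$W$-concave} if $\partial f$ is nonincreasing, that is, if the points $(W_t,f(t))$ lie on a concave curve. For bounded $f$, let $\mathcal Cf$ be the pointwise infimum of its $W$-concave majorants. This infimum is itself $W$-concave.

\begin{lemma}\label{le:envelope}
Suppose that $0\le f\le1$ and that $f(t)=1$ for all large $t$. Then $g=\mathcal Cf$ is nondecreasing, $f\le g\le1$, and $g(0)=f(0)$. Moreover, $\partial g(t)=\partial g(t+1)$ whenever $g(t)>f(t)$.
\end{lemma}
\begin{proof}
The constant $1$ is a $W$-concave majorant, so $g\le1$. The slopes of $g$ are thus eventually zero, and hence all nonnegative. Suppose that $g(t)>f(t)$ and that either $t=0$ or $\partial g(t)>\partial g(t+1)$. Lowering $g(t)$ slightly would then give a smaller $W$-concave majorant, which is impossible.
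\end{proof}

Fix $k\ge1$. Starting from a step function, we alternately take the envelope and shift by one index:
\begin{align}\label{eq:recursion}
f_0(t)=\begin{cases}0,&t<k,\\1,&t\ge k,\end{cases}\qquad g_l=\mathcal Cf_l,\qquad f_{l+1}(t)=g_l(t+1).
\end{align}
We then set
\begin{align}\label{eq:rho}
\lambda_{k,l}=g_l(1)-g_l(0)\quad(0\le l<k),\qquad \rho_k=\sum_{l<k}\lambda_{k,l}\,\gamma^l.
\end{align}
By Lemma~\ref{le:envelope}, $f_l(t)=g_l(t)=1$ for $t\ge k-l$, and $\lambda_{k,l}=f_{l+1}(0)-f_l(0)\ge0$. The numbers $\lambda_{k,l}$ therefore sum to $f_k(0)-f_0(0)=1$. We call them the \emph{depth distribution} of the schedule. They do not depend on $\gamma$ or on the MDP, and computing them takes $k$ upper hulls of $k+1$ points. Note that $\rho_1=1$ and $\rho_k\ge\gamma^{k-1}$. Also, $g_0(t)=\min\{W_t/W_k,1\}$, so $\lambda_{k,0}=1/W_k$.

The recursion can be solved when the growth ratios of the weights are monotone.

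\begin{proposition}\label{prop:closed}
For every $k\ge1$, the following statements hold.
\begin{enumerate}[(1)]
\item If $w_{t+1}/w_t$ is nonincreasing in $t$, then $\rho_k=W_k^{-1}\sum_{l<k}w_l\gamma^l$.
\item If $w_{t+1}/w_t$ is nondecreasing in $t$, then $\rho_{k+1}=W_{k+1}^{-1}+\gamma(1-W_{k+1}^{-1})\rho_k$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:closed}]
(1) The function $t\mapsto W_{t+l}$ has slopes $w_{t+l-1}/w_{t-1}$, which are nonincreasing. Hence $\min\{W_{t+l}/W_k,1\}$ is $W$-concave, and by induction it equals $g_l(t)$. Thus $\lambda_{k,l}=w_l/W_k$.

(2) Run \eqref{eq:recursion} with $k+1$ in place of $k$. On $\{0,\dots,k\}$, the function $f_1(t)=W_{t+1}/W_{k+1}$ has nondecreasing slopes, so it lies below its chord. It equals $1$ for $t\ge k$. Therefore
\begin{align*}
g_1(t)=W_{k+1}^{-1}+(1-W_{k+1}^{-1})\min\{W_t/W_k,1\}.
\end{align*}
This is an increasing affine transform of the function $g_0$ associated with $k$. Envelopes and shifts commute with such transforms, so $\lambda_{k+1,l+1}=(1-W_{k+1}^{-1})\lambda_{k,l}$. Together with $\lambda_{k+1,0}=W_{k+1}^{-1}$, this proves the claim.
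\end{proof}

\textbf{Constant, Polynomial, and Geometric NPG Stepsizes.} Part (1) covers $\alpha_k\propto(k+1)^b$ with $b\ge0$ and $\alpha_k\propto\sigma^k$ with $\sigma>0$. Here $\rho_k$ is the stepsize-weighted average of the PI factors $1,\gamma,\dots,\gamma^{k-1}$.

\textbf{Constant Averaging Stepsize.} If $\beta_k=\beta$ for $k\ge1$, then $w_k=\beta(1-\beta)^{-k}$ for $k\ge1$. The first ratio is $\beta/(1-\beta)$ and all later ones are $1/(1-\beta)$. Part (2) gives
\begin{align}\label{eq:constant}
\rho_1=1,\qquad\rho_{k+1}=(1-\beta)^k+\gamma\big(1-(1-\beta)^k\big)\rho_k.
\end{align}

\section{Analysis}
Section~\ref{subsec:DSPI} states the matching upper and lower bounds. Sections~\ref{subsec:NPG} and~\ref{subsec:DPI} apply them to NPG, PDA, and dual-averaged PI, and Section~\ref{subsec:ext} gives extensions.

\subsection{Exact Convergence Rates of Doubly Smoothed Policy Iteration}\label{subsec:DSPI}
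We begin with the upper bound, which is proved in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
For every schedule and every $k\ge1$, the iterates of Algorithm~\ref{alg:DSPI} satisfy
\begin{align}\label{eq:vector}
V^*-V^{\pi_k}\le\sum_{l<k}\lambda_{k,l}(\gamma P_*)^l\big[\gamma P_*(V^*-V^{\pi_0})+\tau\nu_{\max}\mathbf 1\big].
\end{align}
Consequently,
\begin{align}\label{eq:main}
\|V^*-V^{\pi_k}\|_\infty\le\rho_k\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right).
\end{align}
\end{theorem}

For $\tau=0$, the right-hand side of \eqref{eq:vector} is the PI estimate after $l+1$ steps, averaged over $l$ drawn from the depth distribution. The next theorem, proved in Section~\ref{sec:lower}, shows that \eqref{eq:main} is sharp.

\begin{theorem}\label{thm:lower}
Fix a schedule, $\gamma\in(0,1)$, $k\ge1$, and $0<D\le1/(1-\gamma)$.
\begin{enumerate}[(1)]
\item There are an MDP and a deterministic $\pi_0$ for which dual-averaged PI, with ties resolved in favor of the smallest action index, has $\|e_0\|_\infty=D$ and $\|e_k\|_\infty=\rho_k\gamma D$.
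\item Let $0<c\le(1-\gamma)D$. Run Algorithm~\ref{alg:DSPI} with $\nu=h$ and $\tau=c/\log m$, so that it is NPG and $\tau\nu_{\max}=c$. Let $\mathcal E_m$ be the supremum of $\|e_k\|_\infty$ over all MDPs with $m$ actions, discount factor $\gamma$, and $\|e_0\|_\infty\le D$. Then
\begin{align*}
\lim_{m\to\infty}\mathcal E_m=\rho_k(\gamma D+c).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
The restriction on $c$ is needed. If $c>(1-\gamma)D$, then \eqref{eq:main} at $k=1$ is weaker than the bound $\|e_1\|_\infty\le D$ given by monotonic improvement. In that range, $\lim_m\mathcal E_m$ is the value of a linear program described at the end of Section~\ref{sec:lower}.
\end{remark}

For a constant averaging stepsize, \eqref{eq:constant} yields the following comparison with \eqref{eq:NC}. The calculations are in Appendix~\ref{ap:constant}.

\begin{corollary}\label{co:constant}
Let $\beta_k=\beta\in(0,1)$ for $k\ge1$, and put $r=\max\{\gamma,1-\beta\}$.
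\begin{enumerate}[(1)]
\item $\rho_k\le(1-(1-\gamma)\beta)^{k-1}$, with strict inequality for every $k\ge3$.
\item $r^{k-1}\le\rho_k\le\sum_{j<k}\gamma^j(1-\beta)^{k-1-j}\le kr^{k-1}$. If $\beta\ne1-\gamma$, then also $\rho_k\le r^k/|\gamma+\beta-1|$.
\item If $\tau\nu_{\max}\le1$, then $\|e_k\|_\infty\le\epsilon$ whenever
\begin{align*}
k\ge1+2\max\Big\{\frac1{1-\gamma},\frac1\beta\Big\}\log\frac{2}{(1-\gamma)^2\epsilon}.
\end{align*}
\end{enumerate}
\end{corollary}

Averaging thus leaves the worst-case rate of PI unchanged as long as the memory length $1/\beta$ does not exceed the horizon. At $\beta=1-\gamma$, the iteration bound falls from order $(1-\gamma)^{-2}$ to order $(1-\gamma)^{-1}$, up to logarithms.

\subsection{Exact Convergence Rates of Natural Policy Gradient}\label{subsec:NPG}
Taking $w_k=\alpha_k/\alpha_0$ gives the following result.

\begin{theorem}\label{thm:NPG}
For any positive stepsizes, NPG satisfies $\|e_k\|_\infty\le\rho_k(\gamma\|e_0\|_\infty+\alpha_0^{-1}\log m)$. If the ratios $\alpha_j/\alpha_0$ are fixed and $\alpha_0=\log m$, then the supremum of $\|e_k\|_\infty$ over all finite MDPs with discount factor $\gamma$ equals $\rho_k/(1-\gamma)$. Moreover,
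\begin{align*}
\rho_k=\begin{cases}
\dfrac{1-\gamma^k}{(1-\gamma)k}&\text{if }\alpha_j=\alpha_0,\\[2ex]
\dfrac{(1-\gamma)k}{1-\gamma^k}\,\gamma^{k-1}&\text{if }\alpha_j=\alpha_0\gamma^{-j},\\[2ex]
\dfrac{1+\gamma}{1+\gamma^k}\,\gamma^{k-1}&\text{if }\alpha_j=\alpha_0\gamma^{-2j}.
\end{cases}
\end{align*}
For the stepsizes $\alpha_j=\beta\alpha_0(1-\beta)^{-j}$, $j\ge1$, of \cite{nanda}, the factor is given by \eqref{eq:constant}.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower}(2) with $D=1/(1-\gamma)$ and $c=1$. The three formulas follow by summing geometric series in Proposition~\ref{prop:closed}(1).
\end{proof}

\textit{The Rate of PI with Prespecified Stepsizes.} The choice $\alpha_j=\gamma^{-2j}\log m$ gives $\|e_k\|_\infty\le2\gamma^{k-1}/(1-\gamma)$. Since $\rho_k\ge\gamma^{k-1}$ always holds, its factor is within $2$ of the best over all schedules. This is compatible with the necessity result for adaptive stepsizes in \cite[Theorem~4.3]{johnson}. That result bounds from below the stepsizes needed to meet the tighter target $\gamma^k(\|e_0\|_\infty+(1-\gamma)/8)$ from a particular initial policy.

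\textit{Tightness for Constant Stepsizes.} With $\alpha_j=\log m$, the worst-case error is exactly $(1-\gamma^k)/((1-\gamma)^2k)$. The quadratic horizon dependence in \cite{agarwal} is therefore unavoidable. By Theorem~\ref{thm:lower}(2), multiplying this stepsize by any constant larger than one leaves at least a fraction $\gamma$ of that error.

\textbf{Policy Dual Averaging.} The factor $\rho_k$ does not depend on the regularizer. The same upper bounds hold for PDA with $\nu_{\max}$ in place of $\log m$.

\subsection{Finite Termination of Dual-Averaged Policy Iteration}\label{subsec:DPI}
The May 2026 version of \cite{nanda} states that dual-averaged PI with constant $\beta$ finds an optimal policy within a number of iterations depending only on $n,m,\gamma,\beta$. Its proof eliminates one action and then repeats the argument. The repetition requires the running average to be reset, and the statement fails without such a reset.

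\begin{theorem}\label{thm:termination}
Consider dual-averaged PI with deterministic policies and $\beta_k=\beta\in(0,1)$ for $k\ge1$.
\begin{enumerate}[(1)]
\item For every $\gamma$, $\beta$, and $K\ge1$, there are an MDP with three states and two actions, and an initial policy, such that none of $\pi_0,\dots,\pi_K$ is optimal.
\item Let $k^*$ be the least $k$ with $\gamma\rho_k<1-\gamma$. If the algorithm is restarted from its current policy every $k^*$ iterations, it reaches an optimal policy within $n(m-1)k^*$ iterations. Moreover,
\begin{align*}
k^*\le2+2\max\Big\{\frac1{1-\gamma},\frac1\beta\Big\}\log\frac2{(1-\gamma)^2}.
\end{align*}
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:termination}. Part (1) does not affect the validity of \eqref{eq:NC}.

\subsection{Extensions}\label{subsec:ext}
The upper bound rests on two inequalities that survive in other settings. Appendix~\ref{ap:ext} has the details.

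\textbf{Policy Mirror Ascent.} Theorem~\ref{thm:upper} holds for PMA with a Bregman divergence $B$ and any admissible initial policy, with $\tau\nu_{\max}$ replaced by $\alpha_0^{-1}\max_sB(\pi^*(s),\pi_0(s))$. PMA therefore also achieves the rate $\gamma$ with prespecified stepsizes.

\textbf{Inexact Evaluation.} Suppose that $\beta$ is constant and that each $Q^{\pi_i}$ in Line~3 is replaced by an estimate with $\ell_\infty$ error at most $\varepsilon$. This is the assumption used in \cite{nanda} for linear function approximation. Then
\begin{align}\label{eq:inexact}
\|e_k\|_\infty\le(\gamma\|e_0\|_\infty+\tau\nu_{\max})\sum_{j<k}\gamma^j(1-\beta)^{k-1-j}+\frac{2\varepsilon}{1-\gamma}\Big(\frac1{1-\gamma}+\frac{1-\beta}\beta\Big).
\end{align}
The last term is $1-\gamma(1-\beta)$ times the error floor $2\varepsilon/(\beta(1-\gamma)^2)$ obtained there.

\textbf{Stochastic Shortest Path Problems.} If all stationary policies are proper, then \eqref{eq:vector} holds with $\gamma=1$ and with $P_*$ restricted to the nonterminal states. The decay is then governed by the termination time of an optimal policy alone.

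\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We first derive two inequalities for the errors and then combine them using the functions in \eqref{eq:recursion}. The first is the value-function form of the improvement lemma in \cite{nanda}. For a fixed state $s$, let $U_j(\mu)$ denote the objective in \eqref{eq:leader}, and write $\mu_j=\pi_j(s)$ for its maximizer.

\begin{lemma}\label{le:monotone}
For all $j\ge0$, we have $V^{\pi_j}\le\mathcal T^{\pi_{j+1}}V^{\pi_j}\le V^{\pi_{j+1}}$. In particular, $e_{j+1}\le e_j$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{le:monotone}]
The optimality of $\mu_{j+1}$ and $\mu_j$ gives
\begin{align*}
w_j(\mu_{j+1}-\mu_j)^\top Q^{\pi_j}(s)=[U_{j+1}(\mu_{j+1})-U_{j+1}(\mu_j)]+[U_j(\mu_j)-U_j(\mu_{j+1})]\ge0,
\end{align*}
which is the first inequality. By monotonicity, the iterates of $\mathcal T^{\pi_{j+1}}$ started at $V^{\pi_j}$ then increase to $V^{\pi_{j+1}}$. This gives the second.
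\end{proof}

\begin{lemma}\label{le:cumulative}
For all $j\ge1$,
\begin{align}\label{eq:cumulative}
\sum_{i<j}w_ie_{i+1}\le\tau\nu_{\max}\mathbf 1+\gamma P_*\sum_{i<j}w_ie_i.
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{le:cumulative}]
By the optimality of $\mu_i$ and Lemma~\ref{le:monotone},
\begin{align*}
U_{i+1}(\mu_{i+1})-U_i(\mu_i)\le U_{i+1}(\mu_{i+1})-U_i(\mu_{i+1})=w_i\mu_{i+1}^\top Q^{\pi_i}(s)\le w_iV^{\pi_{i+1}}(s).
\end{align*}
Sum over $i<j$. Since $U_0(\mu_0)=\tau\nu_{\max}$, $U_j(\mu_j)\ge U_j(\pi^*(s))$, and $\nu\ge0$, we obtain
\begin{align*}
\sum_{i<j}w_iV^{\pi_{i+1}}(s)\ge\sum_{i<j}w_i\,\pi^*(s)^\top Q^{\pi_i}(s)-\tau\nu_{\max}.
\end{align*}
Subtracting both sides from $W_jV^*(s)$ and using \eqref{eq:star} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For scalars or vectors $x_1,\dots,x_k$, define $\langle f,x\rangle=\sum_{t=1}^k(f(t)-f(t-1))x_t$. The functions $f_l$ and $g_l$ agree at $0$ and at $k$, and $\partial g_l(k+1)=0$. Summation by parts therefore gives
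\begin{align}
\langle g_l,x\rangle-\langle f_l,x\rangle&=\sum_{t=1}^{k-1}\big(g_l(t)-f_l(t)\big)(x_t-x_{t+1}),\label{eq:A}\\
\langle g_l,x\rangle&=\sum_{j=1}^k\big(\partial g_l(j)-\partial g_l(j+1)\big)\sum_{t=1}^jw_{t-1}x_t.\label{eq:B}
\end{align}
Set $y_1=\gamma P_*e_0+\tau\nu_{\max}\mathbf 1$ and $y_t=\gamma P_*e_{t-1}$ for $t\ge2$. Since $w_0=1$, Lemma~\ref{le:cumulative} says that $\sum_{t=1}^jw_{t-1}e_t\le\sum_{t=1}^jw_{t-1}y_t$ for every $j\ge1$. For $0\le l<k$, it follows that
\begin{align}\label{eq:chain}
\langle f_l,e\rangle\le\langle g_l,e\rangle\le\langle g_l,y\rangle=\lambda_{k,l}\,y_1+\gamma P_*\langle f_{l+1},e\rangle.
\end{align}
The first inequality uses \eqref{eq:A}, $g_l\ge f_l$, and Lemma~\ref{le:monotone}. The second uses \eqref{eq:B}, whose coefficients are nonnegative by $W$-concavity. The equality is a shift of the summation index, using $f_{l+1}(k)=f_{l+1}(k-1)=1$.

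We have $\langle f_0,e\rangle=e_k$, and $\langle f_k,e\rangle=0$ because $f_k\equiv1$. Since $P_*$ has nonnegative entries, iterating \eqref{eq:chain} gives \eqref{eq:vector}. Since $P_*$ is stochastic and $e_k\ge0$, \eqref{eq:main} follows.
\end{proof}

\begin{remark}
In \eqref{eq:cumulative}, the weight $w_i$ multiplies the error of the \emph{next} policy. The inequality thus records the progress made at every earlier step. The proof of \eqref{eq:NC} uses only the progress of the newest policy, which enters the average with weight $\beta$. This is the source of the product $(1-\gamma)\beta$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We first find scalar sequences for which both inequalities in \eqref{eq:chain} are equalities. We then build an MDP whose errors are those sequences.

Fix $k$, $D$, and $c\ge0$. A \emph{profile} is a sequence $x=(x_0,\dots,x_k)$ with $D=x_0\ge x_1\ge\dots\ge x_k\ge0$. Let $\mathcal X_0=\{(D,0,\dots,0)\}$. Let $\mathcal X_{l+1}$ consist of the profiles $x$ for which some $z\in\mathcal X_l$ satisfies
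\begin{align}\label{eq:feasible}
\sum_{i<j}w_ix_{i+1}\le c+\gamma\sum_{i<j}w_iz_i,\qquad 0\le j\le k.
\end{align}
Each $\mathcal X_l$ is \emph{downward closed}: it contains every profile lying entrywise below one of its members.

\begin{lemma}\label{le:extremal}
If $c\le(1-\gamma)D$, then some $x\in\mathcal X_k$ has $x_k=\rho_k(\gamma D+c)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{le:extremal}]
Put $C=\gamma D+c\in[\gamma D,D]$. We construct $x^{(l)}\in\mathcal X_{k-l}$ for $l=k,\dots,0$, starting from $x^{(k)}=(D,0,\dots,0)$. Given $x^{(l+1)}$, let $y_1=C$ and $y_t=\gamma x^{(l+1)}_{t-1}$ for $2\le t\le k$. This sequence is nonincreasing and lies in $[0,D]$.

Let $0=t_0<\dots<t_b=k$ be the points of $\{0,\dots,k\}$ where $g_l=f_l$. On each block $\{t_{i-1}+1,\dots,t_i\}$, let $x^{(l)}$ be constant and equal to the average of $y_t$ over the block with weights $w_{t-1}$. Set $x_0^{(l)}=D$. Because $y$ is nonincreasing, $x^{(l)}$ is a profile, and its weighted partial sums do not exceed those of $y$. This is \eqref{eq:feasible} with $z=x^{(l+1)}$.

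Every term of \eqref{eq:A} vanishes for $x=x^{(l)}$, since $x^{(l)}_t=x^{(l)}_{t+1}$ whenever $g_l(t)>f_l(t)$. By Lemma~\ref{le:envelope}, $\partial g_l$ is constant on each block, so block averaging does not change the pairing with $g_l$. Hence
\begin{align*}
\langle f_l,x^{(l)}\rangle=\langle g_l,x^{(l)}\rangle=\langle g_l,y\rangle=\lambda_{k,l}C+\gamma\langle f_{l+1},x^{(l+1)}\rangle.
\end{align*}
Iterating gives $x^{(0)}_k=\rho_kC$.
\end{proof}

For the construction, we work with the costs $1-\mathcal R$. Write $J^\pi=(1-\gamma)^{-1}-V^\pi$ and $\ell^\pi=(1-\gamma)^{-1}-Q^\pi$ for the corresponding costs-to-go. A \emph{penalized MDP} has actions $\{0,\dots,k+1\}$, costs in $[0,(1-\gamma)D]\subseteq[0,1]$, and penalties $\phi(s,a)\in[0,c]$ with $\phi(s,0)=0$. The penalties do not enter the costs-to-go. Its \emph{leader policies} $\hat\pi_0,\hat\pi_1,\dots$ are deterministic, and $\hat\pi_j(s)$ is the smallest action minimizing
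\begin{align*}
L_j(s,a)=\phi(s,a)+\sum_{i<j}w_i\,\ell^{\hat\pi_i}(s,a).
\end{align*}

\begin{lemma}\label{le:realize}
For every $l\ge0$ and $x\in\mathcal X_l$, there is a finite penalized MDP with a state $s$ whose optimal cost-to-go is zero and for which $J^{\hat\pi_j}(s)=x_j$ for $0\le j\le k$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{le:realize}]
We use two absorbing states with zero penalties. All actions cost $0$ at $s_+$ and $(1-\gamma)D$ at $s_-$, so their costs-to-go are $0$ and $D$. At every other state, action $0$ costs $(1-\gamma)D$ and leads to $s_-$, so $\ell^\pi(s,0)=D$.

We argue by induction on $l$. For $l=0$, let all other actions at $s$ lead to $s_+$ with zero cost and zero penalty. The leader is action $0$ at $j=0$ and action $1$ afterwards, as required.

Now let $x\in\mathcal X_{l+1}$, let $z\in\mathcal X_l$ satisfy \eqref{eq:feasible}, and put $F(j)=\sum_{i<j}w_ix_{i+1}$. We will arrange that $\min_aL_j(s,a)=F(j)$ and that action $j$ attains this minimum.

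\emph{Step 1: Target costs.} For $1\le a\le k$, define $b_a=F(a)-x_aW_a$ and
\begin{align*}
B_a(j)=\min\Big\{b_a,\ c+\sum_{i<j}w_i(\gamma z_i-x_a)_+\Big\},\qquad0\le j\le k+1.
\end{align*}
Over $0\le j\le k$, the quantity $F(j)-x_aW_j=\sum_{i<j}w_i(x_{i+1}-x_a)$ is largest at $j=a$. In particular, $b_a\ge0$. By \eqref{eq:feasible}, the same quantity is at most the second argument of the minimum. Since $B_a$ is nondecreasing, we conclude that
\begin{align}\label{eq:Ba}
x_aW_j+B_a(j)\ge F(j)\quad(0\le j\le k),\qquad B_a(j)=b_a\quad(j\ge a).
\end{align}
Let $d_i^a=\partial B_a(i+1)$ for $0\le i\le k$. As a minimum of two $W$-concave functions, $B_a$ is $W$-concave. Thus $d^a$ is nonincreasing, $0\le d_i^a\le(\gamma z_i-x_a)_+$, and $d_i^a=0$ for $i\ge a$.

\emph{Step 2: Successor profiles.} If $d_0^a=0$, set $z^a=z$. Otherwise, set $z^a=Dd^a/d_0^a$, which is a profile. We claim that $z^a\le z$ in this case too. If $0<d_0^a<\gamma D-x_a$, then $B_a(1)=b_a$, so $z^a=(D,0,\dots,0)$. If $d_0^a=\gamma D-x_a>0$, then $z_i\le D$ gives
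\begin{align*}
z_i^a\le\frac{D(\gamma z_i-x_a)_+}{\gamma D-x_a}\le z_i.
\end{align*}
By downward closure, $z^a\in\mathcal X_l$.

\emph{Step 3: The new state.} By induction, there are penalized MDPs with states $s',s^1,\dots,s^k$ realizing $z,z^1,\dots,z^k$. Take their disjoint union, identify the copies of $s_+$ and of $s_-$, and add a state $s$ with no incoming transitions. The leader policies at the old states are unchanged. Besides action $0$, the state $s$ has the following actions.
\begin{itemize}
\item Action $a\in\{1,\dots,k\}$ has cost $(1-\gamma)x_a$ and penalty $B_a(0)\in[0,c]$. It leads to $s_-$ with probability $x_a/D$, to $s^a$ with probability $d_0^a/(\gamma D)$, and to $s_+$ otherwise. The first two probabilities sum to at most one because $d_0^a\le(\gamma D-x_a)_+\le\gamma(D-x_a)$.
\item Action $k+1$ has cost $0$ and penalty $c$, and leads to $s'$.
\end{itemize}
The last action shows that the optimal cost-to-go at $s$ is zero. For $0\le i\le k$ and $1\le a\le k$, we have
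\begin{align*}
\ell^{\hat\pi_i}(s,a)=(1-\gamma)x_a+\gamma x_a+\frac{d_0^a}{D}z_i^a=x_a+d_i^a,\qquad\ell^{\hat\pi_i}(s,k+1)=\gamma z_i.
\end{align*}

\emph{Step 4: The leaders.} For $0\le j\le k$ and $1\le a\le k$, it follows that
\begin{align*}
L_j(s,0)=DW_j,\qquad L_j(s,a)=x_aW_j+B_a(j),\qquad L_j(s,k+1)=c+\gamma\sum_{i<j}w_iz_i.
\end{align*}
These are all at least $F(j)$, by $x_i\le D$, \eqref{eq:Ba}, and \eqref{eq:feasible}, respectively. For $0\le a\le j$, we have more precisely
\begin{align*}
L_j(s,a)-F(j)=\sum_{i=a}^{j-1}w_i(x_a-x_{i+1}),
\end{align*}
which is zero exactly when $x_a=x_j$. Hence action $j$ is a minimizer, and the smallest minimizer $a$ satisfies $a\le j$ and $x_a=x_j$. If $a\ge1$, then $d_j^a=0$, and if $a=0$, then $\ell^{\hat\pi_j}(s,0)=x_0$. In either case, $J^{\hat\pi_j}(s)=x_a=x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In a penalized MDP, all costs-to-go lie in $[0,D]$, so every policy has error at most $D$.

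(1) Take $c=0$. All penalties vanish, so the leader policies are the iterates of dual-averaged PI started from action $0$. Lemmas~\ref{le:extremal} and~\ref{le:realize} give a state with $e_0(s)=D$ and $e_k(s)=\rho_k\gamma D$. By Theorem~\ref{thm:upper}, no state has a larger error at iteration $k$.

(2) Theorem~\ref{thm:upper} gives $\mathcal E_m\le\rho_k(\gamma D+c)$. For the converse, we reproduce the penalties by duplicating actions. Fix $c'\in[0,c)$, and apply Lemmas~\ref{le:extremal} and~\ref{le:realize} with $c'$ in place of $c$. Choose $\delta>0$ so small that $c'+\delta(k+1)\le c$ and that $\hat\pi_j(s)$ is the unique minimizer of $L_j(s,a)+\delta a$ for all $s$ and $j\le k$. This is possible because $\hat\pi_j(s)$ is the smallest minimizer of $L_j(s,\cdot)$ and there are finitely many comparisons.

For large $m$, replace each action $a\ge1$ at each state $s$ by
\begin{align*}
N_m(s,a)=\big\lceil m^{1-(\phi(s,a)+\delta a)/c}\big\rceil=o(m)
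\end{align*}
identical copies. Replace action $0$ by $N_m(s,0)=m-\sum_{a\ge1}N_m(s,a)$ copies. The resulting MDP has $m$ actions. With $\tau=c/\log m$, we have $\tau\log N_m(s,a)\to c-\phi(s,a)-\delta a$ for every $a$, including $a=0$.

Run NPG on this MDP, and let $\pi_j^m(a|s)$ be the total probability that its $j$-th iterate gives to the copies of $a$. Then $\pi_j^m$ is a policy of the original MDP with the same value function, and
\begin{align*}
\pi_j^m(a|s)\propto\exp\Big(\frac1\tau\Big[\tau\log N_m(s,a)-\sum_{i<j}w_i\,\ell^{\pi_i^m}(s,a)\Big]\Big).
\end{align*}
We show by induction on $j\le k$ that $\pi_j^m\to\hat\pi_j$. Suppose this holds for all $i<j$, which is vacuous for $j=0$. By continuity of $\pi\mapsto\ell^\pi$, the bracket converges to $c-L_j(s,a)-\delta a$. This limit has the unique maximizer $\hat\pi_j(s)$, and $\tau\to0$, so the claim holds for $j$.

It follows that $\liminf_m\mathcal E_m\ge\rho_k(\gamma D+c')$. Letting $c'\uparrow c$ completes the proof.
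\end{proof}

\begin{remark}
For every $c>0$, we have $\lim_m\mathcal E_m=\max\{x_k:x\in\mathcal X_k\}$, which is a linear program in $k^2$ variables. For the upper bound, fix a run and a state $s$. By Lemmas~\ref{le:monotone} and~\ref{le:cumulative} and downward induction on $l$, the profile with entries $[P_*^le_t](s)$ for $1\le t\le k-l$, followed by zeros, belongs to $\mathcal X_{k-l}$. For the lower bound, note that Lemma~\ref{le:realize} and the duplication argument place no restriction on $c$. Multiplying the entries $x_1,\dots,x_k$ of all profiles by $c'/c$ turns a solution for $c$ into one for $c'$.
\end{remark}

\section{Conclusion}
Monotonic improvement and one cumulative inequality together determine the worst case of DSPI. Solving them gives the optimal factor $\rho_k$ for every schedule. In particular, it gives the rate $\max\{\gamma,1-\beta\}$ for constant averaging and the rate of PI for NPG with prespecified geometric stepsizes.

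Our sharpness statements range over MDPs of all sizes. The extremal instances depend on $k$ and may have exponentially many states in $k$. For NPG, they also require the number of actions to grow. On a fixed MDP, convergence can eventually be much faster \cite{khodadadian}. The exact worst case for fixed $n$ and $m$ remains open, as does the sharpness of \eqref{eq:inexact}.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Comparison with Earlier Guarantees}\label{ap:table}
The table lists last-iterate results for unregularized discounted MDPs. Each factor multiplies a quantity determined by the initial error and the regularizer. The symbol $\vartheta\ge1/(1-\gamma)$ denotes a distribution mismatch coefficient.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
&\textbf{Stepsizes}&\textbf{Factor after $k$ steps}&\textbf{Lower bound}\\\hline
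Agarwal et al.\ \cite{agarwal}&constant&$\mathcal O(1/((1-\gamma)k))$&none\\
Xiao \cite{xiao}&geometric&$(1-1/\vartheta)^k$&none\\
Johnson et al.\ \cite{johnson}&trajectory-dependent&$\gamma^k$&$\gamma^k/2$\\
Ju and Lan \cite{julan24}&increased in epochs&$\mathcal O(e^{-\Omega((1-\gamma)k)})$&none\\
Nanda and Chen \cite{nanda}&constant $\beta$&$(1-(1-\gamma)\beta)^{k-1}$&none\\\hline
\textbf{This paper}&any schedule&$\rho_k$&$\rho_k$\\\hline
\end{tabular}
\end{center}

\section{Remaining Proofs}
\subsection{Proof of Corollary~\ref{co:constant}}\label{ap:constant}
Write $q=1-\beta$ and $\kappa=1-(1-\gamma)\beta=\gamma+(1-\gamma)q$.

(1) We have $\kappa(1-\gamma+\gamma q)=q+\gamma(1-\gamma)\beta^2>q$. By Jensen's inequality,
\begin{align*}
(q/\kappa)^j\le(1-\gamma+\gamma q)^j\le1-\gamma+\gamma q^j
\end{align*}
for integers $j\ge0$, and the first inequality is strict for $j\ge1$. If $\rho_{j+1}\le\kappa^j$, then \eqref{eq:constant} gives
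\begin{align*}
\rho_{j+2}\le\kappa^j\big[\gamma+q\big((q/\kappa)^j-\gamma q^j\big)\big]\le\kappa^{j+1},
\end{align*}
strictly for $j\ge1$. The claim follows by induction from $\rho_1=1$.

(2) Since $0\le\gamma\rho_k\le1$, \eqref{eq:constant} implies $\max\{q^k,\gamma\rho_k\}\le\rho_{k+1}\le q^k+\gamma\rho_k$. Induction gives the stated chain of inequalities. When $q\ne\gamma$, the sum equals $(\gamma^k-q^k)/(\gamma-q)\le r^k/|\gamma-q|$.

(3) Each term of the sum satisfies $\gamma^jq^{k-1-j}\le\gamma^{j/2}r^{(k-1)/2}$. Hence
\begin{align}\label{eq:crude}
\rho_k\le\frac{r^{(k-1)/2}}{1-\sqrt\gamma}\le\frac2{1-\gamma}\exp\Big(-\frac{k-1}2\min\{1-\gamma,\beta\}\Big).
\end{align}
Now apply \eqref{eq:main}, noting that $\gamma\|e_0\|_\infty+\tau\nu_{\max}\le1/(1-\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:termination}}\label{ap:termination}
(1) Put $H=1/(1-\gamma)$ and $\delta=\gamma(1-\beta)^K$. The state $s_+$ is absorbing with reward $1$. At $s_1$, actions $0$ and $1$ have rewards $0$ and $1$, and both lead to $s_+$. At $s_2$, action $0$ has reward $1-\delta$ and leads to $s_+$, while action $1$ has reward $1$ and leads to $s_1$. Only action $1$ is optimal at $s_2$.

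Let $\pi_0$ choose action $0$ everywhere. Every later policy chooses action $1$ at $s_1$. Therefore $Q^{\pi_0}(s_2,1)=H-\gamma$ and $Q^{\pi_i}(s_2,1)=H$ for $i\ge1$. For $1\le k\le K$,
\begin{align*}
\bar Q_k(s_2,1)=H-\gamma(1-\beta)^{k-1}<H-\delta=\bar Q_k(s_2,0),
\end{align*}
so $\pi_k$ still chooses action $0$ at $s_2$.

(2) The bound on $k^*$ follows from \eqref{eq:crude}. The rest is the elimination argument of \cite{hansen,scherrer}. Let $G(s,a)=V^*(s)-Q^*(s,a)\ge0$. For deterministic $\pi$, we have $V^*-V^\pi=(I-\gamma P^\pi)^{-1}G(\cdot,\pi(\cdot))$, and hence
\begin{align*}
G(s,\pi(s))\le V^*(s)-V^\pi(s)\le\frac1{1-\gamma}\max_{s'}G(s',\pi(s')).
\end{align*}
Suppose that a block of $k^*$ iterations starts from a nonoptimal policy $\pi$, and let $s$ maximize $G(s,\pi(s))$. This maximum is positive. By Theorem~\ref{thm:upper} and Lemma~\ref{le:monotone}, every policy $\pi'$ from the end of that block onward satisfies
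\begin{align*}
G(s,\pi'(s))\le\gamma\rho_{k^*}\|V^*-V^\pi\|_\infty\le\frac{\gamma\rho_{k^*}}{1-\gamma}G(s,\pi(s))<G(s,\pi(s)).
\end{align*}
The pair $(s,\pi(s))$ is therefore never used again. At most $n(m-1)$ pairs have $G>0$, so at most $n(m-1)$ blocks start from a nonoptimal policy.\qed

\section{Proofs of the Extensions}\label{ap:ext}
\subsection{Policy Mirror Ascent}
Let $B$ be the Bregman divergence of a convex function of Legendre type whose domain contains $\Delta(\mathcal A)$. Let each $\pi_0(s)$ lie in the relative interior of that domain. PMA sets
\begin{align*}
\pi_{i+1}(s)=\argmax_{\mu\in\Delta(\mathcal A)}\big\{\alpha_i\mu^\top Q^{\pi_i}(s)-B(\mu,\pi_i(s))\big\}.
\end{align*}
The three-point inequality \cite{teboulle,xiao} states that, for every $\mu\in\Delta(\mathcal A)$,
\begin{align*}
\alpha_i(\mu-\pi_{i+1}(s))^\top Q^{\pi_i}(s)\le B(\mu,\pi_i(s))-B(\mu,\pi_{i+1}(s))-B(\pi_{i+1}(s),\pi_i(s)).
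\end{align*}
Taking $\mu=\pi_i(s)$ gives the first inequality of Lemma~\ref{le:monotone}, and the second follows as before. Next, take $\mu=\pi^*(s)$, drop the last divergence, sum over $i<j$, and divide by $\alpha_0$. With $w_i=\alpha_i/\alpha_0$, Lemma~\ref{le:monotone} and \eqref{eq:star} give \eqref{eq:cumulative} with $\alpha_0^{-1}\max_sB(\pi^*(s),\pi_0(s))$ in place of $\tau\nu_{\max}$. The proof of Theorem~\ref{thm:upper} uses no other property of the iterates.

\subsection{Inexact Evaluation}
Put $\zeta=2\varepsilon/(1-\gamma)$, $q=1-\beta$, and $C=\gamma\|e_0\|_\infty+\tau\nu_{\max}$. Define $U_j$ using the estimated $Q$-functions. The proof of Lemma~\ref{le:monotone} now gives $\mathcal T^{\pi_{i+1}}V^{\pi_i}-V^{\pi_i}\ge-2\varepsilon\mathbf 1$. Applying $(I-\gamma P^{\pi_{i+1}})^{-1}$ and then $\gamma P^{\pi_{i+1}}$ yields
\begin{align}\label{eq:almost}
V^{\pi_{i+1}}-V^{\pi_i}\ge-\zeta\mathbf 1,\qquad V^{\pi_{i+1}}-\mathcal T^{\pi_{i+1}}V^{\pi_i}\ge-\gamma\zeta\mathbf 1.
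\end{align}
In the proof of Lemma~\ref{le:cumulative}, passing from the estimates to the true $Q$-functions costs $2\varepsilon W_j$, and the second inequality in \eqref{eq:almost} costs $\gamma\zeta W_j$. Thus \eqref{eq:cumulative} holds with $\zeta W_j\mathbf 1$ added on the right.

Let $u_0=0$ and $u_j=W_j^{-1}\|\sum_{i<j}w_ie_{i+1}\|_\infty$ for $j\ge1$. Since $w_i\le w_{i-1}/q$ for $i\ge1$ and $W_j=q^{-(j-1)}$ for $j\ge1$, we obtain $u_j\le Cq^{j-1}+\gamma u_{j-1}+\zeta$. Hence
\begin{align*}
u_k\le C\sum_{j<k}\gamma^jq^{k-1-j}+\frac\zeta{1-\gamma}.
\end{align*}
The first inequality in \eqref{eq:almost} gives $e_k\le e_{i+1}+(k-1-i)\zeta\mathbf 1$ for $i<k$. Also, $\sum_{i<k}w_i(k-1-i)=\sum_{j=1}^{k-1}W_j\le W_kq/\beta$. Averaging with weights $w_i$ gives $\|e_k\|_\infty\le u_k+\zeta q/\beta$, which proves \eqref{eq:inexact}.

\subsection{Stochastic Shortest Path Problems}
The derivation of \eqref{eq:vector} uses discounting only to ensure that the value functions and an optimal stationary policy exist, and that the iterates of $\mathcal T^\pi$ converge to $V^\pi$. If all stationary policies are proper, an optimal stationary policy exists \cite{puterman}, and every $P^\pi$, restricted to the nonterminal states, has spectral radius less than one. These facts therefore hold with $\gamma=1$, and the proof applies unchanged.

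\end{document}
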